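# Limiting Optimality Conditions for the Control of Irreversible Phase-Field Fracture in Discrete and Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of a two-dimensional phase-field fracture model by boundary forces. Hehl, Mohammadi, Neitzel and Wollner passed to the limit in a penalization of irreversibility in the optimality system of one time step, assuming a sufficiently large viscosity. We extend their theorem to the whole evolution. The viscosity is any fixed positive number, the cost penalizes the time derivative of the force, and the initial phase-field has a square integrable Neumann Laplacian. The time step tends to zero and the penalty parameter to infinity, with no relation between them. First order necessary points with bounded controls then converge, along a subsequence, to a solution of a system of C-stationarity type for the time-continuous variational inequality. This system contains both complementarity relations for the dual variables and a time-integrated sign condition. Every local minimizer of the time-continuous problem satisfies it. Under a coercivity condition, we also treat any fixed number of time steps.

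**Mathematics Subject Classification.** Primary 49K21; Secondary 49J40, 49M25, 74R10.

**Keywords.** optimal control, phase-field fracture, irreversibility, regularization limit, C-stationarity.

## 1. Introduction

In this paper, we consider a tracking type control problem for the phase-field approximation of brittle fracture [4]. Its time-discrete version with a penalized irreversibility constraint was analyzed by Neitzel, Wick and Wollner, who obtained optimality conditions [17] and convergence of solutions in the penalty limit [18]. Second order conditions and SQP methods for the penalized problem are studied in [9, 10]; see also [7].

Our starting point is Theorem 3.1 of Hehl, Mohammadi, Neitzel and Wollner [8]. For one time step and a viscosity large enough to make the linearization coercive, it states that limits of local minimizers of the penalized problem are C-stationary. Passing to several steps raises two difficulties. First, the obstacle in each step is the preceding phase-field, so each adjoint equation contains the multiplier of the next step, which converges only weakly. Second, estimating the adjoint states one step at a time gives bounds that deteriorate with the number of steps.

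In continuous time, Farshbaf-Shaker and Heinemann [6] derived optimality conditions for a viscoelastic damage model with regularized irreversibility. They left open whether a stationarity system survives the removal of the regularization. We answer the corresponding question for the model of [8]; their model, which has inertia and additional viscous terms, is not covered. Betz [3] proved strong stationarity for damage models with distributed control and either $H^1_0$-viscosity or a two-field penalization, which are ordinary differential equations in a Hilbert space. A space-time formulation of fracture control is treated under regularity conditions in [13]. For quasistatic plasticity, a limit in the time step leads to weak stationarity [20]. Penalty limits for the elliptic obstacle problem are examined in [1, 19].

Section 2 introduces the problems and eliminates the displacement. In Section 3, we extend [8, Theorem 3.1] to any fixed number of steps, under a coercivity condition like the one used there. The controls need only be bounded, and the limiting conditions are localized in space.

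Section 4 contains the main result, Theorem 4.1, in which the time step and the penalization are removed simultaneously. It requires neither a large viscosity nor small loads. We assume that the viscosity is fixed and positive, that the controls are bounded in $H^1$ in time, and that the Neumann Laplacian of the initial phase-field lies in $L^2$. The proof rests on an energy identity for the time-integrated adjoint state and on two strong compactness properties of the states. Time-integrated adjoint variables were used as test functions in [6], and our basic state estimate follows Knees, Rossi and Zanini [14].

Finally, Section 5 shows that, in the same setting, every local minimizer of the time-continuous problem satisfies the limit system.

## 2. Problem Setting

### 2.1. Model Problems, Notation and Assumptions

Let $\Omega\subset\mathbb R^2$ be a bounded polygonal Lipschitz domain with $\partial\Omega=\Gamma\,\dot\cup\,\Gamma_D$. We assume that $\Gamma_D$ is closed and has positive length, and that $\Omega\cup\Gamma$ is Gröger regular. The elasticity tensor $\mathbb C$ is bounded, symmetric and uniformly positive definite on symmetric matrices, and $e(u)$ is the symmetric gradient. We fix $\kappa\in(0,1)$ and $\varepsilon,\eta,\alpha,T>0$, and set
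$$
V_u=H^1_D(\Omega;\mathbb R^2),\quad V=H^1(\Omega),\quad Q=L^2(\Gamma;\mathbb R^2),\quad \mathcal Q=\{q\in H^1(0,T;Q): q(0)=0\}.
$$
We write $\|\cdot\|$ and $\|\cdot\|_s$ for the norms of $L^2(\Omega)$ and $L^s(\Omega)$, and abbreviate $L^2(0,T;X)$ by $L^2(X)$, and similarly for other Bochner spaces. Let $\|q\|_{\mathcal Q}=\|\dot q\|_{L^2(Q)}$, and define $L:V\to V^*$ and the norm of $V$ by
$$
\langle Ld,d'\rangle=\varepsilon(\nabla d,\nabla d')+\varepsilon^{-1}(d,d'),\qquad \|d\|_V^2=\langle Ld,d\rangle .
$$
The data are a target $u_d\in L^2(L^2)$ and an initial phase-field $\varphi^0\in V$ with $0\le\varphi^0\le1$.

The degradation function is $g(s)=(1-\kappa)s^2+\kappa$ on $[0,1]$. We extend it smoothly to $\mathbb R$ such that $sg'(s)\ge0$ and $g'$ has compact support. All phase-fields below take values in $[0,1]$, so the extension does not affect them. For $\mathbf u=(u,\varphi)$, let
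$$
\langle A(\mathbf u),(u',d)\rangle=(g(\varphi)\mathbb Ce(u),e(u'))+\langle L\varphi,d\rangle+\big(\tfrac12g'(\varphi)\mathbb Ce(u):e(u)-\varepsilon^{-1},d\big),
$$
and let $\langle Bq,u'\rangle=(q,u')_Q$. Scalar terms are added to the second component of an equation and vector-valued terms to the first. Unlike in [8], the viscous term is not part of $A$.

For $M\ge1$, put $\tau=T/M$, $t_i=i\tau$ and $\delta a^i=(a^i-a^{i-1})/\tau$. Sums over time indices end at $M$. A family $(a^i)$ is identified with the step function $a$ that equals $a^i$ on $[t_{i-1},t_i)$, and $\hat q,\hat\varphi$ denote the piecewise affine interpolants of $q^i,\varphi^i$ at the nodes $t_i$. We set $q^0=0$, and $u_d^i$ is the mean of $u_d$ over $(t_{i-1},t_i)$. With the penalty of [15], the regularized problem is
$$
\begin{aligned}
&\min\ \frac\tau2\sum_{i\ge1}\|u^i-u_d^i\|^2+\frac\alpha2\|\hat q\|_{\mathcal Q}^2\\
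&\text{s. t. } A(\mathbf u^i)+\eta v^i+\lambda^i=Bq^i,\quad v^i=\delta\varphi^i,\quad \lambda^i=\gamma[(v^i)^+]^3 .
\end{aligned}\tag{NLP$^{\tau,\gamma}$}
$$
For $M=T=1$ and $\varphi^0=\varphi^-$, this is the problem (NLP$^\gamma$) of [8]. We obtain the problem (NLP$^\tau$) by replacing the formula for $\lambda^i$ with
$$
v^i\le0,\qquad \lambda^i\ge0\ \text{ in }V^*,\qquad\langle\lambda^i,v^i\rangle=0 .
$$
The time-continuous problem, with $q\in\mathcal Q$, $\varphi\in H^1(V)$ and $\lambda\in L^2(V^*)$, is
$$
\begin{aligned}
&\min\ \frac12\int_0^T\|u-u_d\|^2\,dt+\frac\alpha2\|q\|_{\mathcal Q}^2\\
&\text{s. t. } A(\mathbf u)+\eta\dot\varphi+\lambda=Bq,\quad\varphi(0)=\varphi^0,\\
&\phantom{\text{s. t. }}\ \dot\varphi\le0,\quad\lambda\ge0,\quad\langle\lambda,\dot\varphi\rangle=0\quad\text{a.e. in }(0,T).
\end{aligned}\tag{NLP}
$$
Throughout, $R$ is a bound for the controls in $\mathcal Q$. Constants $C$ may depend on $R$ and the data, but not on $\gamma$. Except in Section 3, they are also independent of $\tau$.

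### 2.2. The Reduced Phase-Field Equation

Define $\langle K[c]u,u'\rangle=(c\,\mathbb Ce(u),e(u'))$ and $K_\varphi=K[g(\varphi)]$. By [11, Theorem 1.1 and Proposition 1.2], there is $p>2$ such that $K_\varphi:W^{1,s}_D\to W^{-1,s}_D$ is an isomorphism for all $s\in[2,p]$ and all measurable $\varphi$, with bounds independent of $\varphi$. We take $p<4$ and put $Y=W_D^{-1,p}$. Then $L^2\hookrightarrow Y$, and $B:Q\to Y$ is compact. We identify $q$ with $Bq$ and set
$$
r=\frac{7p}{p-2},\qquad U(q,\varphi)=K_\varphi^{-1}q,\qquad f(q,\varphi)=\tfrac12g'(\varphi)\,\mathbb Ce(U):e(U)-\varepsilon^{-1}.
$$
Since $V\hookrightarrow L^r$ is compact, Ehrling's inequality $\|d\|_r^2\le\sigma\|d\|_V^2+C_\sigma\|d\|^2$ holds for every $\sigma>0$.

**Lemma 2.1.** *The maps $U:Y\times L^r\to V_u$ and $f:Y\times L^r\to L^{r'}$ are Fréchet differentiable. For $q$ in a bounded subset of $Y$ and $\varphi\in L^r$, they and their derivatives are bounded and Lipschitz continuous. The map $\varphi\mapsto K_\varphi^{-1}$ is Lipschitz from $L^r$ to $\mathcal L(Y,V_u)$. The operator $f_\varphi$ is symmetric, and there is $\omega=\omega(R)>0$, independent of $\eta$, such that*
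$$
\langle(L+f_\varphi(q,\varphi))d,d\rangle\ge\tfrac12\|d\|_V^2-\omega\|d\|^2\qquad\text{whenever }\|q\|_Q\le\sqrt T R. \tag{2.1}
$$

*Proof.* Let $1/p_k=1/p+k/r$ for $k=0,1,2$, so that $p_k\in(2,p]$. Hölder's inequality gives
$$
\|K[c]u\|_{-1,p_{k+l}}\le C\|c\|_{r/l}\|u\|_{1,p_k}\qquad(k+l\le2,\ r/0=\infty).
$$
The identity $K_{\varphi_1}^{-1}-K_{\varphi_2}^{-1}=-K_{\varphi_1}^{-1}K[g(\varphi_1)-g(\varphi_2)]K_{\varphi_2}^{-1}$ shows that $\varphi\mapsto K_\varphi^{-1}$ is Lipschitz from $L^r$ to $\mathcal L(W_D^{-1,p_k},W_D^{1,p_{k+1}})$ for $k=0,1$. Hence $U$ is bounded in $W^{1,p}$ and Lipschitz into $W^{1,p_1}$. Consequently, the operator
$$
U'(q,\varphi)(h,d):=K_\varphi^{-1}\big(h-K[g'(\varphi)d]U\big)
$$
is bounded into $W^{1,p_1}$, and it depends Lipschitz continuously on $(q,\varphi)$ as an operator into $W^{1,p_2}$. For $\tilde U=U(q+h,\varphi+d)$, we have
$$
K_\varphi\big(\tilde U-U-U'(h,d)\big)=-K[g(\varphi+d)-g(\varphi)-g'(\varphi)d]\tilde U-K[g'(\varphi)d](\tilde U-U).
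$$
The right-hand side is $O(\|h\|_Y^2+\|d\|_r^2)$ in $W_D^{-1,p_2}$. Thus $U$ has the asserted properties, even as a map into $W^{1,p_2}$. The map $g':L^r\to L^{r/2}$ has them too. They carry over to the product defining $f$, because $2/r+2/p_2=1/r'$.

Symmetry follows from
$$
\langle f_\varphi d,d'\rangle=\tfrac12\big(g''(\varphi)dd',\mathbb Ce(U):e(U)\big)-\big\langle K[g'(\varphi)d']U,\,K_\varphi^{-1}K[g'(\varphi)d]U\big\rangle ,
$$
and (2.1) follows from Ehrling's inequality. □

With $f^i=f(q^i,\varphi^i)$, the discrete state equation becomes
$$
u^i=U(q^i,\varphi^i),\qquad \eta v^i+\lambda^i+L\varphi^i+f^i=0 . \tag{2.2}
$$

### 2.3. First Order Conditions for the Regularized Problem

We consider feasible points of (NLP$^{\tau,\gamma}$) together with adjoint states $\mathbf z^i=(z^i,\theta^i)\in V_u\times V$ satisfying
$$
\begin{aligned}
A'(\mathbf u^i)\mathbf z^i+(\pi^i-\pi^{i+1})/\tau&=u^i-u_d^i,\\
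\pi^i=\eta\theta^i+\mu^i,\qquad\pi^{M+1}&=0,\\
\alpha\,\delta q^i+\tau\textstyle\sum_{j\ge i}B^*z^j&=\varrho^i,\\
\mu^i&=3\gamma[(v^i)^+]^2\theta^i .
\end{aligned}\tag{FON$^{\tau,\gamma}$}
$$
For $\varrho=0$, these are the first order necessary conditions. For $M=T=1$, they reduce to those of [8], since $A'$ is symmetric. We allow a residual $\varrho\in L^2(Q)$ for later use.

To eliminate $z^i$, define at a point $(q,\varphi)$ with $u=U(q,\varphi)$
$$
N=f_\varphi(q,\varphi),\quad D=U_\varphi(q,\varphi),\quad \zeta=K_\varphi^{-1}(u-u_d),\quad b=D^*(u-u_d)\in L^{r'}. \tag{2.3}
$$
The first component of the adjoint equation gives $z^i=\zeta^i+D^i\theta^i$. The second component of $A'(\mathbf u^i)\mathbf z^i$ then equals $(L+N^i)\theta^i-b^i$. We introduce
$$
w^i=\tau\sum_{j\ge i}\theta^j,\qquad w^{M+1}=0,\qquad y^i=\tau\sum_{j\ge i}(\zeta^j+D^j\theta^j).
$$
After summation in time, the first three lines of (FON$^{\tau,\gamma}$) take the form
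$$
\eta\theta^i+\mu^i+Lw^i=\tau\sum_{j\ge i}(b^j-N^j\theta^j),\qquad\alpha\,\delta q^i+B^*y^i=\varrho^i . \tag{2.4}
$$
The formulas for $\lambda$ and $\mu$ imply the pointwise relations
$$
\mu\theta\ge0,\qquad \mu v=3\lambda\theta,\qquad\lambda|\theta|=(\lambda v)^{1/2}(\mu\theta/3)^{1/2}. \tag{2.5}
$$

**Lemma 2.2.** *Every state of* (NLP$^{\tau,\gamma}$) *satisfies $0\le\varphi^i\le1$. If $\tau\omega\le\eta$, each discrete control with $\|\hat q\|_{\mathcal Q}\le R$ has exactly one state in* (NLP$^{\tau,\gamma}$) *and exactly one in* (NLP$^\tau$). *If moreover $\|\hat q\|_{\mathcal Q}<R$, the regularized state is continuously differentiable in $(q^i)\in Y^M$, and* (FON$^{\tau,\gamma}$) *holds with $\varrho$ equal to the time derivative of the $\mathcal Q$-gradient of the reduced cost.*

*Proof.* Suppose $0\le\varphi^{i-1}\le1$, and test (2.2) with $(\varphi^i-1)^+$ and with $\min(\varphi^i,0)$. On the sets where these functions do not vanish, $v^i$ has the same sign as they do. Since $sg'(s)\ge0$, both functions must be zero.

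If $\tau\omega\le\eta$, then by (2.1) the map
$$
\varphi\mapsto\eta(\varphi-\varphi^{i-1})/\tau+L\varphi+f(q^i,\varphi)
$$
is $C^1$ and strongly monotone from $V$ to $V^*$. This remains true after the penalty is added. Hence the equation and the variational inequality are uniquely solvable in each step, and the implicit function theorem applies to the equation. The adjoint equations are solved backwards by the Lax–Milgram lemma. Testing them with the linearized state identifies the gradient. □

## 3. The Limiting First Order Necessary Conditions for a Fixed Time Step

In this section, $M$ is arbitrary but fixed. We assume along the sequence under consideration that, for some $c_0>0$,
$$
\langle(L+N_n^i)d,d\rangle+\tfrac\eta\tau\|d\|^2\ge c_0\|d\|_V^2\qquad\text{for all }d\in V\text{ and all }i,n. \tag{3.1}
$$
This holds if $\tau\omega\le\eta$. For $M=T=1$, it also follows from the uniform coercivity required in [8, Assumption 2.3], applied to the direction $(D_n^1d,d)$.

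**Theorem 3.1.** *Let $\gamma_n\to\infty$, and consider solutions of* (FON$^{\tau,\gamma_n}$) *with $\|\hat q_n\|_{\mathcal Q}\le R$, $\varrho_n\to0$ and* (3.1). *Along a subsequence, for every $i$,*
$$
\begin{gathered}
q_n^i\to\bar q^i\text{ in }Q,\qquad \mathbf u_n^i\to\bar{\mathbf u}^i\text{ in }V_u\times V,\qquad\lambda_n^i\to\bar\lambda^i\text{ in }V^*,\\
z_n^i\to\bar z^i\text{ in }V_u,\qquad\theta_n^i\rightharpoonup\bar\theta^i\text{ in }V,\qquad\mu_n^i\rightharpoonup\bar\mu^i\text{ in }V^* .
\end{gathered}
$$
*The limit is feasible for* (NLP$^\tau$) *and satisfies the first three lines of* (FON$^{\tau,\gamma}$) *with $\varrho=0$. For all $k$ and all $0\le\psi\in W^{1,\infty}(\Omega)$,*
$$
\langle\bar\lambda^k,|\bar\theta^k|\rangle=0,\qquad\langle\bar\mu^k,\psi\bar v^k\rangle=0,\qquad\sum_{i\ge k}\langle\bar\mu^i,\psi\bar\theta^i\rangle\ge0 . \tag{3.2}
$$

*Proof.* We start with the states. We may assume that $q_n^i\rightharpoonup\bar q^i$ in $Q$, hence strongly in $Y$. Suppose that $\varphi_n^{i-1}$ converges in $V$, and write (2.2) as
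$$
\eta v_n^i+\tau Lv_n^i+\lambda_n^i=-L\varphi_n^{i-1}-f_n^i .
$$
Testing with $v_n^i$ bounds $\|v_n^i\|_V$ and $\gamma_n\|(v_n^i)^+\|_4^4$. Thus $v_n^i\rightharpoonup\bar v^i\le0$ along a subsequence, and the right-hand side converges in $V^*$ by Lemma 2.1. Since $\langle\lambda_n^i,\bar v^i\rangle\le0$, testing with $v_n^i-\bar v^i$ yields
$$
\tau\|v_n^i-\bar v^i\|_V^2+\langle\lambda_n^i,v_n^i\rangle\to0 .
$$
By induction, we obtain the convergence of the states and of $\lambda_n^i$, and the feasibility of the limit.

Next, the adjoint equation reads
$$
(\eta/\tau+L+N_n^i)\theta_n^i+\mu_n^i/\tau=b_n^i+\pi_n^{i+1}/\tau .
$$
If $\pi_n^{i+1}$ is bounded in $V^*$, testing with $\theta_n^i$ and using (3.1) bounds $\|\theta_n^i\|_V$ and $\langle\mu_n^i,\theta_n^i\rangle$. The equation then bounds $\mu_n^i$ and $\pi_n^i$ in $V^*$. By backward induction, we may extract weak limits for all $i$. The quantities (2.3) converge in norm and $\theta_n^i\to\bar\theta^i$ in $L^r$. Hence $z_n^i$ converges strongly, and we can pass to the limit in (2.4). The gradient equation shows that $q_n^i\to\bar q^i$ in $Q$.

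By (2.5) and the Cauchy–Schwarz inequality, $\lambda_n^k\theta_n^k$ and $\mu_n^kv_n^k$ tend to zero in $L^1$. Moreover, $|\theta_n^k|\rightharpoonup|\bar\theta^k|$ and $\psi v_n^k\to\psi\bar v^k$ in $V$. This proves the first two relations in (3.2).

It remains to prove the sign condition. By (2.4), we have $\mu_n^i=F_n^i-Lw_n^i$, where $F_n^i$ converges strongly in $L^{r'}$. Insert this into the nonnegative sum $\tau\sum_{i\ge k}\langle\mu_n^i,\psi\theta_n^i\rangle$. All terms converge to their counterparts for the limit, except possibly
$$
-\varepsilon\sum_{i\ge k}\int_\Omega\psi\nabla w_n^i\cdot\nabla(w_n^i-w_n^{i+1})\,dx=-\frac\varepsilon2\int_\Omega\psi\Big(|\nabla w_n^k|^2+\tau^2\sum_{i\ge k}|\nabla\theta_n^i|^2\Big)dx .
$$
This expression is weakly upper semicontinuous, which proves the claim. □

**Remark 3.2.** For $M=T=1$ and $\psi=1$, we recover the system (FON$^{\rm VI}$) of [8]. We do not revisit the convergence of the states in stronger norms, which [8] takes from [18]. Localized sign conditions are known for the obstacle problem, cf. [19].

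The proof of $\langle\bar\lambda,\bar\theta\rangle=0$ in [8] uses that $\{\varphi_\gamma>\varphi^-\}$ has vanishing measure in the limit. Together with the higher integrability bound on $\lambda_\gamma$ used there, this would force $\bar\lambda=0$. The last identity in (2.5) avoids that step.

For $i<M$, the single form $\nabla w^i\cdot\nabla(w^i-w^{i+1})$ is indefinite. This is why (3.2) concerns sums in time. We make no claim about the signs of the individual summands with $i<M$.

## 4. The Limiting First Order Necessary Conditions in Continuous Time

From now on, we assume
$$
L\varphi^0\in L^2(\Omega), \tag{4.1}
$$
except in Theorem 5.1(b). For example, $\varphi^0$ may be an $H^2$-function with vanishing normal derivative.

### 4.1. The Limit System

Along a feasible point of (NLP), define $N,D,\zeta,b$ by (2.3). By Lemma 2.1, $N$ and $D$ are continuous and of bounded variation in time, in the operator norm. The limiting adjoint phase-field will satisfy
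$$
\theta\in L^2(L^2),\qquad w:=\int_{\cdot}^T\theta\,ds\in L^\infty(V). \tag{4.2}
$$
Then $w\in C([0,T];L^r)$ and $w(t)\in V$ for every $t$. Since $N$ and $D$ act on $L^r$ rather than on $L^2$, we define, for $\Lambda\in\{N,D\}$,
$$
\int_t^T\Lambda\theta\,ds:=\Lambda(t)w(t)+\int_t^Td\Lambda(s)\,w(s), \tag{4.3}
$$
with a Riemann–Stieltjes integral on the right. We also set
$$
\begin{aligned}
\mathcal S(t):={}&\int_t^T\langle b(s),w(t)-w(s)\rangle\,ds-\int_t^T\big\langle dN(s)\,w(s),w(t)-\tfrac12w(s)\big\rangle\\
&-\tfrac12\langle(L+N(t))w(t),w(t)\rangle-\eta\int_t^T\|\theta\|^2ds .
\end{aligned}
$$
The limit system asks for $\theta$ as in (4.2), $\mu\in L^2(V^*)$ and $y\in C([0,T];V_u)$ such that
$$
\begin{aligned}
\eta\theta+\mu+Lw+\int_t^TN\theta\,ds&=\int_t^Tb\,ds&&\text{in }V^*,\text{ for a.e. }t,\\
y(t)&=\int_t^T\zeta\,ds+\int_t^TD\theta\,ds&&\text{for all }t,\\
\alpha\dot q+B^*y&=0&&\text{in }L^2(Q),\\
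\lambda\theta&=0&&\text{a.e. in }(0,T)\times\Omega,\\
\int_0^T\langle\mu,\psi\dot\varphi\rangle\,dt&=0&&\text{for all }\psi\in W^{1,\infty}((0,T)\times\Omega),\\
\mathcal S(t)&\ge0&&\text{for all }t\in[0,T).
\end{aligned}\tag{FON}
$$
The fourth line is meaningful because $\lambda$ turns out to be a function. If $\theta\in L^2(t,T;V)$, then (4.3) is the usual integral, and testing the first line with $\theta$ gives
$$
\mathcal S(t)=\int_t^T\langle\mu,\theta\rangle\,ds .
$$
Thus the last three lines of (FON) are the time-continuous counterparts of the three C-stationarity relations in [8].

**Theorem 4.1.** *Let* (4.1) *hold, let $\eta>0$ be arbitrary, and let $\tau_n\to0$ and $\gamma_n\to\infty$. Consider solutions of* (FON$^{\tau_n,\gamma_n}$) *with $\|\hat q_n\|_{\mathcal Q}\le R$ and $\varrho_n\to0$ in $L^2(Q)$. Along a subsequence,*
$$
\begin{aligned}
\hat q_n&\to\bar q&&\text{in }\mathcal Q,&\qquad\theta_n&\rightharpoonup\bar\theta&&\text{in }L^2(L^2),\\
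\hat\varphi_n&\to\bar\varphi&&\text{in }H^1(V),&\mu_n&\rightharpoonup\bar\mu&&\text{in }L^2(V^*),\\
u_n&\to\bar u&&\text{in }L^\infty(V_u),&w_n&\to\bar w&&\text{in }L^\infty(L^r),\\
\lambda_n&\to\bar\lambda&&\text{in }L^2(V^*)\cap L^1(L^1),&y_n&\to\bar y&&\text{in }L^\infty(V_u).
\end{aligned}
$$
*The limit is feasible for* (NLP) *and satisfies* (4.2) *and* (FON).

The proof is given in Section 4.4, after we have studied the states and the adjoint states.

### 4.2. Convergence of the States

Put $f^0=f(0,\varphi^0)$ and $\xi^i=-L\varphi^i-f^i$ for $i\ge0$. By (4.1), $\xi^0\in L^2$. With the strictly increasing function $\beta_\gamma(s)=\eta s+\gamma(s^+)^3$, equation (2.2) gives
$$
\xi^i=\beta_\gamma(v^i),\qquad\delta\xi^i+Lv^i+\delta f^i=0\qquad(i\ge1). \tag{4.4}
$$

**Lemma 4.2.** *There are $\tau_0>0$ and $C$ such that, for $\tau\le\tau_0$, $\gamma>0$ and $\|\hat q\|_{\mathcal Q}\le R$,*
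$$
\max_{i\ge1}\big(\|v^i\|^2+\gamma\|(v^i)^+\|_4^4+\|\xi^i\|_{r'}\big)+\|v\|_{L^2(V)}^2+\|\delta f\|^2_{L^2(L^{r'})}\le C .
$$

*Proof.* Define
$$
\Phi_\gamma(\xi)=\sup_{s\in\mathbb R}\big(\xi s-\tfrac\eta2s^2-\tfrac\gamma4(s^+)^4\big),\qquad E^i=\int_\Omega\Phi_\gamma(\xi^i)\,dx .
$$
The function $\Phi_\gamma$ is convex with derivative $\beta_\gamma^{-1}$. We have $E^0\le\|\xi^0\|^2/(2\eta)$ and, for $i\ge1$,
$$
E^i=\tfrac\eta2\|v^i\|^2+\tfrac34\gamma\|(v^i)^+\|_4^4 .
$$
Testing (4.4) with $\tau v^i$ and using convexity, we obtain
$$
E^k+\tau\sum_{i\le k}\|v^i\|_V^2\le E^0-\tau\sum_{i\le k}\langle\delta f^i,v^i\rangle . \tag{4.5}
$$
Lemma 2.1 gives $\|\delta f^i\|_{r'}\le C(\|\delta q^i\|_Q+\|v^i\|_r)$. By Ehrling's inequality,
$$
|\langle\delta f^i,v^i\rangle|\le\tfrac12\|v^i\|_V^2+C(\|\delta q^i\|_Q^2+E^i).
$$
For small $\tau$, the discrete Gronwall lemma yields all bounds except the one for $\xi^i$.

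For that bound, let $\chi_m(s)=\operatorname{sgn}(s)\min\{|s|^{r'-1},m|s|,m\}$. The function $\chi_m\circ\beta_\gamma$ is Lipschitz, nondecreasing and zero at the origin. Hence $\chi_m(\xi^i)\in V$ and $\langle Lv^i,\chi_m(\xi^i)\rangle\ge0$. Testing (4.4) with this function and letting $m\to\infty$ gives
$$
\|\xi^i\|_{r'}\le\|\xi^{i-1}\|_{r'}+\tau\|\delta f^i\|_{r'} .
$$
Summation completes the proof. □

**Proposition 4.3.** *Each $q\in\mathcal Q$ has exactly one state in* (NLP). *It satisfies $0\le\varphi\le1$ and $\lambda\in L^\infty(L^{r'})$. Let $\tau_n\to0$, $\gamma_n\to\infty$ and $\hat q_n\rightharpoonup q$ in $\mathcal Q$. Then the regularized states satisfy*
$$
\hat\varphi_n\to\varphi\text{ in }H^1(V),\quad u_n\to u\text{ in }L^\infty(V_u),\quad\lambda_n\to\lambda\text{ in }L^2(V^*),\quad\int_0^T\langle\lambda_n,v_n\rangle\,dt\to0 .
$$
*If $\hat q_n\to q$ strongly in $\mathcal Q$, then also $\lambda_n\to\lambda$ in $L^1(L^1)$.*

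*Proof. Step 1: uniqueness.* We use the symmetry of the linearization, as in [16]. Let $d=\varphi_1-\varphi_2$ be the difference of two solutions. Then
$$
f(q,\varphi_1)-f(q,\varphi_2)=\tilde Nd,\qquad\tilde N=\int_0^1f_\varphi(q,\varphi_2+sd)\,ds .
$$
The operator $\tilde N(t)$ is symmetric and satisfies (2.1). Also, $\|\tilde N(t)-\tilde N(s)\|\le\int_s^t\ell$ for some $\ell\in L^1(0,T)$. Since $\langle\lambda_1-\lambda_2,\dot d\rangle\ge0$, testing with $\dot d$ gives
$$
\eta\int_0^t\|\dot d\|^2ds+\frac14\|d(t)\|_V^2\le\frac\omega2\|d(t)\|^2+C\int_0^t\ell\|d\|_V^2ds .
$$
We have $\frac\omega2\|d(t)\|^2\le\eta\int_0^t\|\dot d\|^2+C\int_0^t\|d\|^2$, so Gronwall's lemma gives $d=0$.

*Step 2: identification of the limit.* The discrete states exist for large $n$ by Lemma 2.2. By Lemma 4.2, a subsequence satisfies $\hat\varphi_n\rightharpoonup\varphi$ in $H^1(V)$, with $v:=\dot\varphi\le0$ and $0\le\varphi\le1$. By the Arzelà–Ascoli theorem, $(\hat q_n,\hat\varphi_n)\to(q,\varphi)$ uniformly in $Y\times L^r$. The same holds for the step functions, since $\|q_n-\hat q_n\|_Q+\|\varphi_n-\hat\varphi_n\|_V\le C\sqrt{\tau_n}$. Therefore $u_n\to u:=U(q,\varphi)$ in $L^\infty(V_u)$ and $f_n\to f:=f(q,\varphi)$ in $L^\infty(L^{r'})$.

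Testing (2.2) with $v_n-v$ and integrating in time yields
$$
\begin{aligned}
&\eta\|v_n-v\|^2_{L^2(L^2)}+\tfrac12\|\hat\varphi_n(T)-\varphi(T)\|_V^2+\int_0^T\langle\lambda_n,v_n\rangle\,dt+\int_0^T\langle\lambda_n,-v\rangle\,dt\\
&\qquad=-\int_0^T\langle\eta v+L\varphi+f_n+L(\varphi_n-\hat\varphi_n),v_n-v\rangle\,dt\to0 .
\end{aligned}
$$
The four terms on the left are nonnegative, so each tends to zero. By (2.2), $\lambda_n\rightharpoonup\lambda:=-\eta v-L\varphi-f$ in $L^2(V^*)$. It follows that $\lambda\ge0$ and $\langle\lambda,v\rangle=0$ a.e. in time. The bounds of Lemma 4.2 give $\lambda\in L^\infty(L^{r'})$.

Thus the limit is a state of (NLP), and the whole sequence converges by Step 1. Applying this to the nodal interpolants of an arbitrary $q\in\mathcal Q$ proves existence.

*Step 3: strong convergence of the rates.* On $V^*$, consider the convex lower semicontinuous functional
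$$
\Psi(\xi)=\sup\{\langle\xi,d\rangle-\tfrac\eta2\|d\|^2: d\in V,\ d\le0\}.
$$
The function $\xi=-L\varphi-f=\eta v+\lambda$ belongs to $H^1(V^*)$. The complementarity conditions imply $v(t)\in\partial\Psi(\xi(t))$ a.e., and $v\in L^2(V)$. Under these conditions, the chain rule [5, Lemme 3.3] states that $\Psi\circ\xi$ is absolutely continuous on $[0,T]$ with derivative $\langle\dot\xi,v\rangle$. Hence
$$
\Psi(\xi(T))+\|v\|^2_{L^2(V)}=\Psi(\xi^0)-\int_0^T\langle\dot f,v\rangle\,dt . \tag{4.6}
$$
We compare this with (4.5) for $k=M$. We have $E_n^M\ge\Psi(\xi_n^M)$ and $\xi_n^M\to\xi(T)$ in $V^*$. Dominated convergence gives
$$
E_n^0\to\|\min(\xi^0,0)\|^2/(2\eta)=\Psi(\xi^0).
$$
Furthermore, $\delta f_n\rightharpoonup\dot f$ in $L^2(L^{r'})$, while $v_n\to v$ in $L^2(L^r)$ by Step 2 and Ehrling's inequality. Therefore (4.5) and (4.6) imply
$$
\limsup_n\|v_n\|_{L^2(V)}\le\|v\|_{L^2(V)} .
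$$
Thus $v_n\to v$ in $L^2(V)$. Consequently, $\xi_n\to\xi$ in $L^\infty(V^*)$ and $\lambda_n\to\lambda$ in $L^2(V^*)$.

*Step 4: convergence of the multipliers in $L^1$.* Suppose that $\hat q_n\to q$ in $\mathcal Q$. The mean value formula, Lemma 2.1 and Step 3 then show that $\delta f_n$ converges strongly in $L^2(L^{r'})$.

We use the $L^1$-contraction argument familiar from the Stefan problem. Fix $0\le\psi\in C_c^\infty(\Omega)$. For small $h\in\mathbb R^2$, write $\tilde a=a(\cdot+h)-a$. Near the support of $\psi$, (4.4) gives
$$
\delta\tilde\xi_n^i=\varepsilon\Delta\tilde v_n^i-\varepsilon^{-1}\tilde v_n^i-\delta\tilde f_n^i .
$$
In particular, $\Delta\tilde v_n^i$ is locally integrable, so Kato's inequality $\operatorname{sgn}(\tilde v_n^i)\Delta\tilde v_n^i\le\Delta|\tilde v_n^i|$ holds in the sense of distributions [12]. Strict monotonicity of $\beta_{\gamma_n}$ gives $\operatorname{sgn}\tilde v_n^i=\operatorname{sgn}\tilde\xi_n^i$. Multiplying by $\tau_n\psi\operatorname{sgn}\tilde v_n^i$ and summing, we find
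$$
\max_k\int_\Omega\psi|\tilde\xi_n^k|\,dx\le\int_\Omega\psi|\tilde\xi^0|\,dx+\int_0^T\!\!\int_\Omega\big(\varepsilon|\Delta\psi||\tilde v_n|+\psi|\delta\tilde f_n|\big)\,dx\,dt .
$$
Since $v_n$ and $\delta f_n$ converge in $L^1(L^1)$, the right-hand side tends to zero as $h\to0$, uniformly in $n$.

Let $\Omega'\Subset\Omega$. By this estimate, spatial mollifications approximate $\xi_n$ in $L^1((0,T)\times\Omega')$ uniformly in $n$. For a fixed mollifier, the mollified functions converge uniformly there, because $\xi_n\to\xi$ in $L^\infty(V^*)$. Hence $\xi_n\to\xi$ in $L^1((0,T)\times\Omega')$. The bound in $L^\infty(L^{r'})$ extends the convergence to $(0,T)\times\Omega$. Since $\lambda_n=\xi_n-\eta v_n$, the claim follows. □

### 4.3. Uniform Bounds for the Adjoint States

For any family of operators $\Lambda^j$, summation by parts gives the discrete version of (4.3):
$$
\tau\sum_{j\ge k}\Lambda^j\theta^j=\Lambda^kw^k+\sum_{j>k}(\Lambda^j-\Lambda^{j-1})w^j . \tag{4.7}
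$$
If $\tau\le\tau_0$ and $\|\hat q\|_{\mathcal Q}\le R$, Lemmas 2.1 and 4.2 imply
$$
\sum_{j\ge2}\big(\|N^j-N^{j-1}\|+\|D^j-D^{j-1}\|\big)\le C\tau\sum_{j\ge1}\big(\|\delta q^j\|_Q+\|v^j\|_V\big)\le C . \tag{4.8}
$$

**Lemma 4.4.** *Every solution of* (FON$^{\tau,\gamma}$) *satisfies, with $H^i=L+N^i$ and for every $k$,*
$$
\begin{aligned}
&\tau\sum_{i\ge k}\big(\eta\|\theta^i\|^2+\langle\mu^i,\theta^i\rangle\big)+\frac12\langle H^kw^k,w^k\rangle+\frac{\tau^2}2\sum_{i\ge k}\langle H^i\theta^i,\theta^i\rangle\\
&\qquad=\tau\sum_{j\ge k}\langle b^j,w^k-w^{j+1}\rangle-\sum_{j>k}\big\langle(N^j-N^{j-1})w^j,w^k-\tfrac12w^j\big\rangle .
\end{aligned}\tag{4.9}
$$
*If $\|\hat q\|_{\mathcal Q}\le R$ and $\tau$ is below a threshold independent of $\gamma$, then*
$$
\|w\|_{L^\infty(V)}+\|\theta\|_{L^2(L^2)}+\|\mu\|_{L^2(V^*)}+\int_0^T\langle\mu,\theta\rangle\,dt\le C .
$$

*Proof.* Test the first equation in (2.4) with $\tau\theta^i=w^i-w^{i+1}$ and sum over $i\ge k$. Interchanging the sums on the right, we obtain
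$$
\tau\sum_{i\ge k}\langle\pi^i,\theta^i\rangle+\frac12\|w^k\|_V^2+\frac{\tau^2}2\sum_{i\ge k}\|\theta^i\|_V^2=\tau\sum_{j\ge k}\langle b^j-N^j\theta^j,w^k-w^{j+1}\rangle .
$$
The term $\tau\sum_j\langle N^j\theta^j,w^k\rangle$ is rewritten by (4.7). Symmetry of $N^j$ gives
$$
2\tau\langle N^j\theta^j,w^{j+1}\rangle=\langle N^jw^j,w^j\rangle-\langle N^jw^{j+1},w^{j+1}\rangle-\tau^2\langle N^j\theta^j,\theta^j\rangle .
$$
Summing this identity by parts proves (4.9).

For $2\le j\le M$, set $c_j=\tau+\tau\|b^{j-1}\|_{r'}+\|N^j-N^{j-1}\|$. By (4.8) and the bound $\|b\|_{L^2(L^{r'})}\le C$, we have $\sum_jc_j\le C$. The inequalities of Young and Cauchy–Schwarz bound the right-hand side of (4.9) by
$$
\tfrac1{16}\|w^k\|_V^2+C+C\sum_{j>k}c_j\|w^j\|_V^2 .
$$
If $\tau\omega\le\eta$, then by (2.1) the left-hand side is at least
$$
\tau\sum_{i\ge k}\big(\tfrac\eta2\|\theta^i\|^2+\langle\mu^i,\theta^i\rangle\big)+\tfrac14\|w^k\|_V^2-\tfrac\omega2\|w^k\|^2 .
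$$
The negative term is controlled by the viscosity:
$$
\frac\omega2\|w^k\|^2\le\omega\tau\sum_{i\ge k}(w^i,\theta^i)\le\frac{\eta\tau}4\sum_{i\ge k}\|\theta^i\|^2+\frac{\varepsilon\omega^2\tau}\eta\sum_{i\ge k}\|w^i\|_V^2 .
$$
If also $16\varepsilon\omega^2\tau\le\eta$, the summand $i=k$ of the last sum can be absorbed. We arrive at
$$
\tau\sum_{i\ge k}\big(\tfrac\eta4\|\theta^i\|^2+\langle\mu^i,\theta^i\rangle\big)+\tfrac18\|w^k\|_V^2\le C+C\sum_{j>k}c_j\|w^j\|_V^2 .
$$
Since $\langle\mu^i,\theta^i\rangle\ge0$, the backward discrete Gronwall lemma bounds all terms on the left. The bound for $\mu$ then follows from (2.4), (4.7) and (4.8). □

### 4.4. Proof of Theorem 4.1

We pass to a subsequence with $\hat q_n\rightharpoonup\bar q$ in $\mathcal Q$. Proposition 4.3 gives feasibility of the limit and the asserted convergence of the states, except for $\lambda_n\to\bar\lambda$ in $L^1(L^1)$. Let $N,D,\zeta,b$ belong to the limit. By Lemma 2.1, $N_n\to N$ and $D_n\to D$ uniformly in time, $\zeta_n\to\zeta$ in $L^2(V_u)$, and $b_n\to b$ in $L^2(L^{r'})$.

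By Lemma 4.4, we may assume that $\theta_n\rightharpoonup\bar\theta$ and $\mu_n\rightharpoonup\bar\mu$ in the stated spaces. The functions $t\mapsto\int_t^T\theta_n\,ds$ are bounded in $L^\infty(V)\cap H^1(L^2)$. By Ehrling's inequality and the Arzelà–Ascoli theorem, they converge uniformly in $L^r$ to $\bar w=\int_\cdot^T\bar\theta\,ds$. Since they equal $w_n^i$ at $t_{i-1}$, the step functions $w_n$ converge uniformly as well. In particular, $w_n(t)\rightharpoonup\bar w(t)$ in $V$ for every $t<T$, and (4.2) holds.

*The adjoint and gradient equations.* For $t\in[0,T)$, let $k=k_n(t)$ be the index with $t\in[t_{k-1},t_k)$. We claim that, uniformly in $t$ and for $\Lambda\in\{N,D\}$,
$$
\begin{aligned}
\sum_{j>k}(\Lambda_n^j-\Lambda_n^{j-1})w_n^j&\to\int_t^Td\Lambda\,\bar w,\\
\sum_{j>k}\langle(N_n^j-N_n^{j-1})w_n^j,w_n^j\rangle&\to\int_t^T\langle dN\,\bar w,\bar w\rangle .
\end{aligned}\tag{4.10}
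$$
To see this, choose an $L^r$-valued step function $\tilde w$ within uniform distance $\sigma\le1$ of $\bar w$. Replace $w_n^j$ by $\tilde w(t_{j-1})$ and $\bar w$ by $\tilde w$. By (4.8), this changes both sides by at most $C\sigma+o(1)$. After the replacement, the sums telescope on each of the finitely many intervals where $\tilde w$ is constant. They then converge because $\Lambda_n\to\Lambda$ uniformly and $\Lambda$ is continuous. Letting $\sigma\to0$ proves (4.10).

By (4.7) and (4.10), we may pass to the limit in (2.4), and $y_n\to\bar y$ uniformly in $V_u$. This gives the first three lines of (FON). Moreover,
$$
\alpha\,\delta q_n=\varrho_n-B^*y_n
$$
converges strongly in $L^2(Q)$. Thus $\hat q_n\to\bar q$ in $\mathcal Q$, and Proposition 4.3 now yields $\lambda_n\to\bar\lambda$ in $L^1(L^1)$.

*The complementarity relations.* By (2.5), Proposition 4.3 and Lemma 4.4,
$$
\|\lambda_n\theta_n\|_{L^1(L^1)}^2\le\frac13\int_0^T\langle\lambda_n,v_n\rangle\,dt\int_0^T\langle\mu_n,\theta_n\rangle\,dt\to0 .
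$$
Hence $\min(\lambda_n,1)\theta_n\to0$ in $L^1(L^1)$. On the other hand, $\min(\lambda_n,1)\to\min(\bar\lambda,1)$ in $L^2(L^2)$, so the same product converges weakly in $L^1(L^1)$ to $\min(\bar\lambda,1)\bar\theta$. This proves $\bar\lambda\bar\theta=0$ a.e.

For $\psi\in W^{1,\infty}((0,T)\times\Omega)$, we have $\psi v_n\to\psi\dot{\bar\varphi}$ strongly in $L^2(V)$. Therefore
$$
\int_0^T\langle\bar\mu,\psi\dot{\bar\varphi}\rangle\,dt=\lim_n\int_0^T\langle\mu_n,\psi v_n\rangle\,dt=3\lim_n\int_0^T\!\!\int_\Omega\psi\lambda_n\theta_n\,dx\,dt=0 .
$$

*The sign condition.* Fix $t<T$ and take $k=k_n(t)$ in (4.9). The terms $\langle\mu_n^i,\theta_n^i\rangle$ are nonnegative. By (2.1), the last sum on the left is at least $-\frac{\omega\tau_n}2\|\theta_n\|^2_{L^2(L^2)}$, which tends to zero. Weak lower semicontinuity shows that the limit inferior of the left-hand side is at least
$$
\eta\int_t^T\|\bar\theta\|^2ds+\tfrac12\langle(L+N(t))\bar w(t),\bar w(t)\rangle .
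$$
By (4.10), the right-hand side converges to the first two terms in the definition of $\mathcal S(t)$. Hence $\mathcal S(t)\ge0$. □

## 5. Necessary Conditions for Local Minimizers

A given local minimizer need not be a limit of local minimizers of the regularized problems. The residual $\varrho$ allows us to reach it by Barbu's adapted penalization [2]. Local optimality refers to the reduced cost $j$ and the norm of $\mathcal Q$.

**Theorem 5.1.**

(a) *Let* (4.1) *hold and let $\eta>0$ be arbitrary. Then* (NLP) *has a global minimizer. Every local minimizer $\bar q$ admits multipliers satisfying* (FON), *and $\bar q\in C^1([0,T];Q)$.*

(b) *Let $\tau\omega(R)\le\eta$. Every local minimizer of* (NLP$^\tau$) *whose control has $\mathcal Q$-norm less than $R$ admits multipliers satisfying the limit system of Theorem 3.1.*

*Proof.* For (a), choose $\tau_n\to0$ and $\gamma_n\to\infty$. Let $j_n$ be the reduced cost of (NLP$^{\tau_n,\gamma_n}$), and let $I_n$ denote nodal interpolation in time. On each bounded set of controls, $j_n$ is well defined and weakly lower semicontinuous for large $n$, by Lemma 2.2 and the compactness of $B$. Proposition 4.3 gives
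$$
j(q)\le\liminf_nj_n(\hat q_n)\quad\text{if }\hat q_n\rightharpoonup q,\qquad j_n(I_nq)\to j(q)\quad\text{for all }q\in\mathcal Q. \tag{5.1}
$$

Minimize $j_n$ over the closed ball of radius $\alpha^{-1/2}\|u_d\|_{L^2(L^2)}$. Since $I_n$ does not increase the norm, (5.1) shows that weak limits of these minimizers minimize $j$ on that ball. Outside the ball we have $j>j(0)$, so they are global minimizers.

Now let $\bar q$ minimize $j$ on the closed ball of radius $\sigma$ around it, and fix $R>\|\bar q\|_{\mathcal Q}+\sigma$. Let $\hat q_n$ minimize
$$
j_n(q)+\tfrac12\|q-I_n\bar q\|_{\mathcal Q}^2
$$
among discrete controls with $\|q-I_n\bar q\|_{\mathcal Q}\le\sigma$. Along any subsequence with a weak limit $\tilde q$, comparison with $I_n\bar q$ and (5.1) give
$$
\tfrac12\limsup_n\|\hat q_n-I_n\bar q\|_{\mathcal Q}^2\le j(\bar q)-j(\tilde q)\le0 .
$$
Thus $\hat q_n\to\bar q$, and the ball constraint is eventually inactive. By Lemma 2.2, (FON$^{\tau_n,\gamma_n}$) holds with
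$$
\varrho_n=-\frac{d}{dt}(\hat q_n-I_n\bar q)\to0\quad\text{in }L^2(Q).
$$
Theorem 4.1 yields (FON). Since $\dot{\bar q}=-\alpha^{-1}B^*\bar y$ and $\bar y$ is continuous, $\bar q\in C^1([0,T];Q)$.

For (b), keep $\tau$ fixed and choose $\sigma$ so small that $\|\bar q\|_{\mathcal Q}+\sigma<R$. The first paragraph of the proof of Theorem 3.1 uses only boundedness of the controls. Together with the uniqueness in Lemma 2.2, it gives (5.1) for discrete controls of norm at most $R$. Condition (3.1) holds by (2.1). The same penalization argument, followed by Theorem 3.1, completes the proof. □
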